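# Privacy Preserving Feature Selection for Sparse Linear Regression in Constant Rounds and Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse linear models are often trained on records held by several owners who cannot disclose them. Akavia, Galili, Shaul, Weiss and Yakhini (PoPETs 2024) gave a two-server protocol for this task, which returns exactly the model chosen by recursive feature elimination with ridge regression. On full-rank data with $d$ features and $n\ge d$ records, it uses fully homomorphic encryption, $O(\log d)$ rounds and $\widetilde O(d^3)$ bits of communication.

We compute the same model with two messages between the servers, $\widetilde O(dk)$ bits of communication and $\widetilde O(dk^{\omega-1})$ time. Here $k=\min(n,d)$, $\omega$ is a matrix multiplication exponent, and we suppress the dependence on the word length and the security parameter. The protocol is secure on all inputs, including rank-deficient data and data with more features than records. It tolerates a semi-honest adversary that controls one server and any set of data owners, assuming only decisional composite residuosity. Its communication is nearly optimal among protocols in which the data owners speak once. Our main tool is a garbling scheme in which an $h\times h$ matrix product takes $\widetilde O(h^2)$ bits.

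## KEYWORDS

Privacy preserving machine learning, sparse linear regression, recursive feature elimination, garbled circuits, exact linear algebra

## 1 INTRODUCTION

Statistical models improve when organizations pool their data, but medical and financial records can rarely be shared. Privacy Preserving Machine Learning (PPML) uses secure computation to train on the pooled data while disclosing only the resulting model. In many applications this model must also be *sparse*. A diagnostic assay, for example, can measure only a few of the thousands of genes recorded in a study.

Recursive Feature Elimination (RFE) [19] is a standard way to obtain such a model. It fits a model, discards the features with the smallest weights, and repeats until a prescribed number of features remain. With ridge regression as the fitting procedure it is called *Iterated Ridge* (IR). Akavia et al. [2] gave the first secure implementation of IR, named SIR. The data owners delegate the work to two non-colluding servers, and the output is identical to that of IR run in exact arithmetic.

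Exactness is valuable here, because a rounding error in one comparison can change which features are selected. It is also the main expense. Exact weights are about $d$ times longer than the input entries, where $d$ is the number of features. SIR represents every matrix entry, and every pairwise comparison, at this length. Its communication is therefore cubic in $d$, although the linear systems being solved have quadratic size. Moreover, its security theorem needs full-rank data with at least as many records as features, a condition that gene expression data usually violates.

### 1.1 Our Contribution

We improve the main theorem of [2] (Theorem 5.1 there) in rounds, communication, running time and the range of inputs covered. Below, $n$ is the number of records, $k=\min(n,d)$, and $B$ is the bit length of an entry of the regularized Gram matrix.

**Our protocol.** We present *Garbled Iterated Ridge* (GIR), a two-server protocol that outputs the exact IR model. It supports every regularization parameter $\lambda\ge0$ and every public elimination schedule, and it places no condition on the shape or rank of the data. The data owners only secret-share their contributions.

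**Privacy & threat model.** The adversary is the same as in [2]: semi-honest, and in control of at most one server and any set of data owners. Security rests on Paillier's Decisional Composite Residuosity (DCR) assumption [28], which is not known to imply Fully Homomorphic Encryption (FHE).

**Complexity.** The servers exchange two messages, however many elimination steps are performed. With $O(\log d)$ steps, as in [2], they communicate $\widetilde O(dkB)$ bits and run in time $\widetilde O(dk^{\omega-1}B)$. Table 1 compares the protocols for $d\le n$. For $d>n$ our communication is nearly linear in the size of the dataset. If features are removed one at a time and $d\le n$, we use two messages and $\widetilde O(d^3B)$ bits, where SIR uses $O(d)$ rounds and $\widetilde O(d^4B)$ bits.

| | SIR [2] | GIR (Theorem 5.1) |
|---|---|---|
| Rounds between the servers | $O(\log d)$ | $2$ |
| Bits between the servers | $\widetilde O(d^3B)$ | $\widetilde O(d^2B)$ |
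| Bits sent by a data owner | $\widetilde O(d^3B)$ | $O(d^2B)$ |
| Server time after merging the inputs | $\widetilde O(d^{\omega+1}B)$ | $\widetilde O(d^{\omega}B)$ |
| Assumption | FHE | DCR |
| Inputs covered | full rank | all |

**Table 1:** Costs for $d\le n$ and $O(\log d)$ elimination steps. The bounds of [2] are converted to bits using their plaintext length of $\Theta(dB)$ bits, and SIR is credited with fast matrix multiplication.

**Optimality.** If the data owners speak only once, as in SIR and GIR, then in the worst case one of them must send $\Omega(dk\ell)$ bits, where $\ell$ is the data precision (Theorem 7.1). This holds even without privacy.

Our results are asymptotic. The hidden polynomial in the security parameter is large, and we have not implemented the protocol.

### 1.2 Comparison to Prior Work

*Feature selection and regression.* The closest work is SIR, and we know of no later improvement of its bounds. Secure filter methods such as [22] compute a different selection rule. Protocols for a single ridge regression either use fixed-point arithmetic and are approximate [16, 26], or are exact and work modulo a number of $\Theta(dB)$ bits [3, 11, 18].

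*Secure linear algebra.* Linear systems over a finite field can be solved securely by communicating roughly $d^2$ field elements [21, 27]. Singular systems over the rationals are treated in [12]. A field large enough to determine the rational solution again has $\Theta(dB)$-bit elements, so these methods also lead to cubic communication.

*Generic methods.* Yao's protocol [36] has two messages but pays for every gate, and no exact solver of size below about $d^\omega$ is known. For layered circuits, the DCR-based garbling of [24] goes below one bit per gate by a doubly logarithmic factor. The partial garbling of [20] is succinct for the part of a computation whose inputs are public, whereas all our matrices are secret. Evaluating the whole of IR under FHE [17] does give two messages of nearly quadratic length. We obtain this communication without FHE, and we do so in matrix multiplication time.

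### 1.3 Paper Organization

Section 2 outlines the techniques and their origins. Sections 3 and 4 contain the preliminaries and the security definition. Section 5 states the protocol and the main theorem, and Section 6 specifies the components. The lower bound is in Section 7. Security and complexity are proved in Sections 8 and 9, and Section 10 concludes.

## 2 OVERVIEW OF OUR TECHNIQUES

We work with *matrix circuits*, which are Boolean circuits with additional gates for matrix products. An $h\times h$ gate is charged only $h^2$. We show that exact IR has a matrix circuit of size $\widetilde O(dkB)$, and that every matrix circuit has a garbling of length proportional to its size.

### 2.1 A Small Matrix Circuit for IR

The circuit never forms a matrix with long entries. It inverts the system modulo a short random prime and then lifts the solution to high $p$-adic precision. Each lifting step doubles the precision, but is described by two matrices with short entries. Long numbers occur only in vectors. A vector of $k$ numbers, each $k$ words long, can be viewed as a $k\times k$ matrix of words, so multiplying it by a short matrix is one matrix product.

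Singular systems are first restricted to a maximal independent set of coordinates, whose size stays hidden. After rational reconstruction, a sorting network selects the surviving features. All of this happens inside the circuit, so the elimination order, the intermediate models and the determinants stay hidden. Each of these was shown in [2] to leak information.

### 2.2 Garbling a Matrix Product

The garbler publishes an encryption of a matrix $W$ with the following property: a short key $Y\sigma+u$ reveals $YW+V$ and nothing more. Here $\sigma$ and $u$ are secret vectors and $V$ is a secret offset. The key is only a matrix-vector product, so an ordinary garbled circuit of quadratic size can compute it. Two such encryptions allow the evaluator to learn a masked product $Z=Y_1Y_2+O$ of two secret matrices.

To continue without interaction, the evaluator needs wire labels for this product, and must not get labels for any other value. A third encryption releases these labels under the key $\sigma Z+u$, where $\sigma$ is now a scalar and $u$ is a matrix. The garbled circuit cannot afford to compute this key. However,
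$$\sigma Z+u=Y_1(\sigma Y_2)+(\sigma O+u)$$
is itself a masked matrix product, and can be delivered in the same way as $Z$.

### 2.3 Comparison to Prior Techniques

Aggregating Gram matrices in the two-server model is due to Nikolaenko et al. [26], and we share the inputs between the servers as in [25].

The $p$-adic approach to linear systems is due to Dixon [15], and its acceleration to matrix multiplication time is due to Storjohann [33]. The recurrence we use is the double-plus-one lifting of Pauderis and Storjohann [29], applied to system solving in [10]. Our inversion routine is Strassen's block recursion [34], with the block formula for generalized inverses of Rohde [31]. We arrange these tools into a fixed circuit that handles unknown rank and has nearly quadratic size outside its matrix products.

Composing gates through short keys, and converting integers to labels by Chinese remaindering, follow Applebaum, Ishai and Kushilevitz [5]; DCR versions of such gadgets appear in [7]. Releasing an affine function by a short key is the idea behind [6] and behind inner-product encryption from Paillier's scheme [1]. Its proof uses the argument of Cramer and Shoup [14], and our masking of products is Beaver's [9]. Computing on authenticated values of the form $\sigma Z+u$ is also central to [20, 24]. To our knowledge, the combination of these ideas into a composable matrix gate of quadratic size is new.

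## 3 PRELIMINARIES

**Notation.** We write $[d]=\{1,\dots,d\}$, $M^+$ for the Moore–Penrose pseudoinverse of $M$, and $|M|$ for the largest absolute value of an entry of $M$. The security parameter is $\kappa$, and all dimensions and bit lengths are bounded by an arbitrary polynomial in $\kappa$. The notation $\widetilde O$ hides a *fixed* polynomial in $\kappa$ and in the logarithms of the dimensions and bit lengths. The symbol $\approx$ denotes indistinguishability by non-uniform polynomial-time algorithms, and PPT stands for probabilistic polynomial time.

A *mask for* a positive integer $\beta$ is a uniform element of $\{0,\dots,2^\kappa\beta-1\}$. Adding a fixed integer of absolute value at most $\beta$ changes its distribution by at most $2^{-\kappa}$ in statistical distance.

We fix $\omega\in(2,3]$ such that, for some $h_0\ge2$, the product of $h_0\times h_0$ matrices has a bilinear algorithm over $\mathbb Q$ with at most $h_0^\omega$ multiplications. One may take $\omega=2.372$ [4], and any better exponent can be substituted.

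### 3.1 Iterated Ridge

The data consists of $X\in[-1,1]^{n\times d}$ and $y\in[-1,1]^n$, given with $\ell$ decimal digits. The public parameter $\lambda\ge0$ is given with $2\ell$ digits. For $F\subseteq[d]$, let $X_F$ be the submatrix of columns in $F$. The ridge model on $F$ is
$$w_F=(X_F^TX_F+\lambda I)^+X_F^Ty=X_F^T(X_FX_F^T+\lambda I)^+y. \tag{1}$$
The two expressions agree by the singular value decomposition. When $X_F^TX_F+\lambda I$ is invertible, this is the model used in [2]. Otherwise it is the least-squares solution of minimum norm.

A *schedule* is a public sequence $d=d_0>d_1>\dots>d_T=s\ge1$. IR starts with $F_0=[d]$. It lets $F_{i+1}$ consist of the $d_{i+1}$ features whose weights in $w_{F_i}$ are largest in absolute value, breaking ties by index. Its output $w$ is $w_{F_T}$, extended by zeros. We encode $w$ canonically, as the list of its non-zero entries in lowest terms, with their indices, sorted by index and padded to a fixed length.

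### 3.2 Matrix Circuits

Let $\mathcal P_h$ be the shortest initial segment of the primes whose product exceeds $h$. Its members are at most $2h$, and are also $O(\log 2h)$.

**Definition 3.1 (Matrix circuit).** A *matrix gate* of dimension $h$ takes $Y_1,Y_2\in\{0,1\}^{h\times h}$. For each entry $e\in[h]^2$ and each $r\in\mathcal P_h$, it outputs $(Y_1Y_2)_e\bmod r$ in binary. A *matrix circuit* is an acyclic circuit of matrix gates and constant-size Boolean gates. A Boolean gate has *size* and *work* $1$, and a matrix gate has size $h^2$ and work $h^\omega$. The size and work of a circuit are the sums over its gates.

**Fact 3.2 (Integer arithmetic).** The following operations on $\gamma$-bit integers have Boolean circuits of size $\gamma\cdot\mathrm{polylog}\,\gamma$, constructible within the same time bound:

- addition, multiplication, comparison, division with remainder and modular inversion;
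- conversion to and from residues modulo distinct primes whose product has $O(\gamma)$ bits;
- *rational reconstruction*: given $\Lambda$, $Q>2\Lambda^2$ and $ab^{-1}\bmod Q$, where $|a|\le\Lambda$, $0<b\le\Lambda$ and $\gcd(b,Q)=1$, output $a/b$ in lowest terms.

These operations take quasi-linear time on multitape Turing machines (see [13, 32]), and time $t$ yields circuits of size $O(t\log t)$ [30]. Rational reconstruction [35] reduces to Schönhage's continued fraction algorithm [32]. Indeed, for the given residue $x$, the reduced denominator is the last convergent denominator of $x/Q$ that is at most $\Lambda$. It is found by binary search, evaluating prefixes of the expansion with a product tree.

We also use Batcher's sorting network [8], which sorts $d$ records with $O(d\log^2d)$ comparators.

### 3.3 Cryptographic Tools

**DCR [28].** Let $N$ be a $\nu$-bit product of two random primes of equal length, where $\kappa\le\nu\le\mathrm{poly}(\kappa)$ and $\gcd(N,\varphi(N))=1$. The DCR assumption states that $(N,\rho^N)\approx(N,\rho)$ for uniform $\rho\in\mathbb Z_{N^2}^*$. It implies
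$$(N,\rho^N)\approx(N,(1+N)\rho^N). \tag{2}$$
The order of $\rho^N$ divides $\varphi(N)$. Also $(1+N)^z\equiv1+zN\pmod{N^2}$, so this power determines $z\bmod N$.

**Oblivious Transfer (OT).** Paillier encryption gives a two-message semi-honest OT of $\kappa$-bit strings. The receiver's message computationally hides its choice bit. The sender's reply can be simulated from that bit, the receiver's randomness and the chosen string.

**Yao's garbling [23, 36].** Assume one-way functions, which DCR implies. For a Boolean circuit of size $L$, one can generate in time $L\cdot\mathrm{poly}(\kappa)$ a garbled circuit and two $\kappa$-bit *labels* for each input wire. The label corresponding to the actual value of a wire is called *active*. The garbled circuit and the active input labels yield the output in time $L\cdot\mathrm{poly}(\kappa)$, and they can be simulated from the circuit and its output. To *hardwire* a secret means to make it an additional input and to supply its active labels with the garbled circuit.

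**Definition 3.3 (Gadget).** A *gadget* for a gate is a PPT algorithm that takes two $\kappa$-bit labels for each output wire, and produces a *package* and two $\kappa$-bit labels for each input wire. For all output labels and every input to the gate:

1. the active output labels are efficiently computable from the package and the active input labels;
2. the package and the active input labels can be simulated, up to $\approx$, from the active output labels.

A Boolean gate has a gadget of cost $\mathrm{poly}(\kappa)$: apply Yao's garbling to the circuit that selects the correct output labels, with all output labels hardwired.

## 4 PROBLEM STATEMENT

We use the model of [2]. There are data owners $\mathsf{DO}_1,\dots,\mathsf{DO}_m$ and servers $\mathcal S_1,\mathcal S_2$, connected by private channels and a broadcast channel. Owner $\mathsf{DO}_j$ holds $n_j$ rows $(X^j,y^j)$ of $(X,y)$, and the servers have no input. The values $n_1,\dots,n_m,d,\ell,\lambda$ and the schedule are public. The *view* of a coalition consists of its inputs, its randomness and the messages it receives.

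**Definition 4.1 (following [2]).** A protocol is a *secure iterated ridge implementation with $m$-privacy* if the following hold for every input $(X,y)$, where $w$ is the output of IR.

1. **Correctness.** All parties output $w$, except with negligible probability.
2. **Privacy.** The view of any coalition containing at most one server can be simulated in PPT, up to $\approx$, from the public parameters, the coalition's inputs and $w$.

The definition in [2] allows a restricted set of inputs. We require both properties on all inputs.

## 5 GIR PROTOCOL

Figure 1 gives the protocol, and Section 6 specifies the circuit $\mathcal C_p$ and its garbling. Set
$$B=\left\lceil\log_2\!\big(2nd\cdot10^{2\ell}(1+\lambda)\big)\right\rceil,\qquad k_i=\min(n,d_i),$$
$$\Phi=\sum_{i=0}^Td_ik_i,\qquad \Phi_\omega=\sum_{i=0}^Td_ik_i^{\omega-1}.$$

**Theorem 5.1 (GIR analysis).** *Assume DCR. For all $m,n,d,\ell$, all $\lambda\ge0$ and every schedule, the following hold.*

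***Security.*** *GIR is a secure iterated ridge implementation with $m$-privacy.*

***Complexity.***

- *Owner $\mathsf{DO}_j$ sends one message to each server and performs no public-key operations. The messages have $O(d^2B)$ bits if $d\le n$, and $O(n_jdB)$ bits otherwise.*
- *The servers exchange two messages, of total length $\widetilde O(\Phi B)$ bits, after which $\mathcal S_2$ broadcasts the model.*
- *Each server runs in time $\widetilde O(\Phi_\omega B)$, plus time linear in the length of the uploads.*

*In particular, if $T=O(\log d)$ and $k=\min(n,d)$, the last two bounds are $\widetilde O(dkB)$ and $\widetilde O(dk^{\omega-1}B)$.*

*Proof.* Security is Theorem 8.1, and the complexity bounds are Corollary 9.1. □

---

**Figure 1: GIR, Garbled Iterated Ridge.**

**Input:** $\mathsf{DO}_j$ holds $(X^j,y^j)$, scaled to integers as in Remark 5.2.

**Output:** All parties obtain the model $w$.

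**Steps:**

1. **Upload.** The contribution of $\mathsf{DO}_j$ is $\big((X^j)^TX^j,(X^j)^Ty^j\big)$ if $d\le n$, and $(X^j,y^j)$ otherwise. She splits each entry into two random additive shares modulo $2^{B+1}$ and sends one to each server. Each server adds the shares it received if $d\le n$, and concatenates them otherwise.
2. **Request.** For each bit of its resulting share, $\mathcal S_2$ sends $\mathcal S_1$ the first OT message.
3. **Garble.** $\mathcal S_1$ samples a uniform $\kappa$-bit prime $p$ and garbles $\mathcal C_p$. It sends $p$, the garbling, the active labels of its own share, and the OT replies for the label pairs of $\mathcal S_2$'s share.
4. **Output.** $\mathcal S_2$ recovers its labels, evaluates the garbling and broadcasts the result.

---

### 5.1 Input, Parameters and Observations

**Remark 5.2 (Scaling).** We multiply $X$ and $y$ by $10^\ell$ and replace $\lambda$ by $\bar\lambda=10^{2\ell}\lambda$. This makes all data integral and leaves (1) unchanged. The entries of $X,y,X^TX,X^Ty$ are then smaller than $2^B$ in absolute value, so they are determined by their residues modulo $2^{B+1}$.

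**Remark 5.3 (The schedule of SIR).** SIR removes a constant fraction of the features per step until $\mathsf{thr}$ remain, and then removes one per step. For this schedule and $d\le n$ we have $\Phi=O(d^2+\mathsf{thr}^3)$. Our communication is thus $\widetilde O((d^2+\mathsf{thr}^3)B)$ bits. The corresponding bound in [2, Theorem 9.6] is larger by a factor of $d$, and uses $O(\log d+\mathsf{thr})$ rounds.

**Remark 5.4 (Oblivious transfer alone).** A matrix gate has a Boolean circuit of size $\widetilde O(h^\omega)$, by the recursion in the proof of Lemma 9.4. We may substitute these circuits and use Yao's garbling throughout. Theorem 5.1 then holds assuming any two-message semi-honest OT, with communication $\widetilde O(\Phi_\omega B)$. With $O(\log d)$ steps, this is still subcubic.

## 6 GIR PROTOCOL: FULL DESCRIPTION

### 6.1 The Circuit

The circuit $\mathcal C_p$ first adds the two servers' shares. It then runs stages $i=0,\dots,T$. At stage $i$ it holds a list $F$ of $d_i$ feature indices, together with the following data.

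- If $d_i\le n$, it holds $X_F^TX_F$ and $X_F^Ty$. It sets $G=X_F^TX_F+\bar\lambda I$, $c=X_F^Ty$ and $H=I$.
- If $d_i>n$, it holds $X_F$ and $y$. It sets $G=X_FX_F^T+\bar\lambda I$, $c=y$ and $H=X_F^T$.

In both cases $G$ is a positive semidefinite $k_i\times k_i$ matrix, $|G|,|c|,|H|\le2^B$, and $w_F=HG^+c$ by (1). The circuit computes $w_F$ by Figure 2.

If $i<T$, a sorting network orders the features by absolute weight and index, comparing fractions by cross-multiplication. Each feature carries its index and its column of the stored matrix. When $d_i\le n$ it also carries its entry of $X_F^Ty$, and the same exchanges are then applied to the rows of $X_F^TX_F$. The top $d_{i+1}$ features are kept. If $d_i>n\ge d_{i+1}$, the circuit now computes $X_F^TX_F$ and $X_F^Ty$ for the new list. After stage $T$, one more sort puts $w$ into canonical form.

**Pivoted inversion.** Let $\Gamma$ be a symmetric matrix over a field, with dimension a power of two. We define a matrix $\Gamma^-$ and a sequence of *pivots* recursively. For $\Gamma=(\pi)$ the pivot is $\pi$, and $\Gamma^-$ is $(1/\pi)$ if $\pi\neq0$ and $(0)$ otherwise. In higher dimension, split $\Gamma$ into equal blocks and put
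$$\Gamma=\begin{pmatrix}\Gamma_1&U\\U^T&\Gamma_2\end{pmatrix},\qquad K=\Gamma_1^-U,\qquad S=\Gamma_2-U^TK,$$
$$\Gamma^-=\begin{pmatrix}\Gamma_1^-+KS^-K^T&-KS^-\\-S^-K^T&S^-\end{pmatrix}. \tag{3}$$
The pivots of $\Gamma$ are those of $\Gamma_1$ followed by those of $S$. The sequence of operations depends only on the dimension.

---

**Figure 2: Computing one ridge model.**

**Input:** $G,c,H$, padded with zeros so that $G$ has dimension $k$. In this figure and its analysis, $k$ denotes the least power of two that is at least $\max(2,k_i)$.

**Public parameters:** $\mu=2^{5B}$; the least power $q$ of $p$ with $q\ge4k^3\mu^2$; $t=1+\log_2k$; $e_j=2^j-1$; $Q=q^{e_t}=q^{2k-1}$; and $\Lambda=(k\mu)^{k+1}$.

**Output:** $HG^+c$.

**Steps:**

1. **Remove dependencies.** Let $\Gamma=G^3$. Run pivoted inversion on $\Gamma$ over $\mathbb F_p$, and let $E$ be the diagonal 0/1 matrix marking the non-zero pivots. Set $M=E\Gamma E+I-E$ and $v=EGc$.
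2. **Invert at low precision.** Set $C=(\Gamma^-+I-E)\bmod p$. Repeat $C\leftarrow C(2I-MC)\bmod q$ for $\lceil\log_2\log_pq\rceil$ iterations.
3. **Lift.** Set $R_0=I$. For $j=0,\dots,t-1$ compute
$$D_j=CR_j^2\bmod q,\qquad R_{j+1}=(R_j^2-MD_j)/q.$$
4. **Apply.** Set $v_t=v$. For $j=t-1,\dots,0$ compute $v_j=(v_{j+1}+q^{e_j}R_jv_{j+1})\bmod Q$. Let
$$z=\sum_{j=0}^{t-1}q^{2e_j}D_jv_{j+1}\bmod Q.$$
5. **Reconstruct.** Apply rational reconstruction with bound $\Lambda$ to each entry of $HGz\bmod Q$.

---

Wire widths are fixed according to the bounds in the proof of Lemma 8.3. The circuit is therefore defined for every $p$, although a few primes may give a wrong result.

### 6.2 The Garbling

Figures 3 and 4 describe two ways of releasing a value to the evaluator. In each, the garbler's setup produces a public part and some secrets. Figure 5 combines them into a gadget for a matrix gate. Whenever one figure calls another, $\gamma$ is set to a public worst-case bound on the bit length of the arguments.

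---

**Figure 3: Affine release.**

**Public parameters:** $h_1,h_2,h_3,\gamma$; a set $\Omega\subseteq[h_1]\times[h_3]$; and the least even $\nu\ge\kappa+2\gamma+\log_2h_2+3$.

**Input:** The garbler has $W\in\mathbb Z^{h_2\times h_3}$ and integers $V_{il}$ for $(i,l)\in\Omega$. The release is later opened for one matrix $Y\in\mathbb Z^{h_1\times h_2}$. All these entries are smaller than $2^\gamma$ in absolute value.

**Output:** $Z_{il}=(YW)_{il}+V_{il}$ for $(i,l)\in\Omega$.

**Steps:**

1. **Setup.** Sample a fresh $\nu$-bit modulus $N$ and random $N$-th powers $g_1,\dots,g_{h_3}\in\mathbb Z_{N^2}^*$. The secrets are $\sigma\in\mathbb Z^{h_2}$ and $u\in\mathbb Z^{h_1}$, with entries uniform in $[0,2^{2\nu+\kappa})$ and $[0,2^{3\nu+2\kappa})$ respectively. The public part consists of $N$, the $g_l$, and
$$P_{jl}=g_l^{\sigma_j}(1+N)^{W_{jl}}\ \text{ for all }j,l,\qquad P'_{il}=g_l^{u_i}(1+N)^{V_{il}}\ \text{ for }(i,l)\in\Omega.$$
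2. **Key.** The key for $Y$ is $\tau=Y\sigma+u$.
3. **Decode.** Given $Y$ and $\tau$, read $Z_{il}\in(-N/2,N/2)$ from
$$P'_{il}\cdot g_l^{-\tau_i}\cdot\prod_jP_{jl}^{Y_{ij}}=(1+N)^{Z_{il}}. \tag{4}$$

---

**Figure 4: Product release.**

**Input:** The garbler has an offset $V\in\mathbb Z^{h\times h}$. The release is later opened for one pair $Y_1,Y_2\in\mathbb Z^{h\times h}$. Here $|V|,|Y_1|,|Y_2|<2^\gamma$.

**Output:** $Y_1Y_2+V$.

**Steps:**

1. **Setup.** Sample $h\times h$ matrices $K_1,K_2$ of masks for $2^\gamma$, and a matrix $U$ of masks for $h2^{2\gamma+2\kappa+1}$. Set up two affine releases with $\Omega=[h]^2$, for the maps
$$Y\mapsto YK_2+U\qquad\text{and}\qquad Y\mapsto YK_1^T-(U+K_1K_2+V)^T.$$
Publish their public parts. The secrets are $K_1,K_2$ and the secrets of the two releases.
2. **Hint.** The hint for $(Y_1,Y_2)$ consists of $Y_1'=Y_1+K_1$, $Y_2'=Y_2+K_2$, the first release's key for $Y_1'$, and the second release's key for $(Y_2')^T$.
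3. **Decode.** Recover $Z_1=Y_1'K_2+U$ and $Z_2=K_1Y_2'-U-K_1K_2-V$. Output $Y_1'Y_2'-Z_1-Z_2$.

---

**Figure 5: Gadget for a matrix gate of dimension $h$.**

**Input:** Two labels for each output wire.

**Output:** A package, and two labels for each bit of $Y_1,Y_2$.

**Steps:**

1. **Mask the product.** Sample an $h\times h$ matrix $O$ of masks for $h$. The evaluator will learn $Z=Y_1Y_2+O$.
2. **Encode the labels.** For each $e\in[h]^2$, $r\in\mathcal P_h$ and $x\in\{0,\dots,r-1\}$, consider the labels that encode the value $(x-O_e)\bmod r$ on the output wires for $(e,r)$. For each bit $\beta$ of these labels, sample a uniform $\xi\in\{0,\dots,r-1\}$ and a mask $\eta$ for $2^{\kappa+2}h$. Define the affine function
$$f(Z_e)=(Z_e-x)\xi+\beta+r\eta. \tag{5}$$
3. **Lock the labels.** Set up one affine release with $h_1=h^2$, $h_2=1$ and a column for each function (5). Its argument is $Z$ written as a column vector, and $\Omega$ pairs each function with its entry $e$. View its secrets as $\sigma\in\mathbb Z$ and $u\in\mathbb Z^{h\times h}$, so that the key for $Z$ is $\sigma Z+u$.
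4. **Deliver the product and its key.** Set up two independent product releases, with offsets $O$ and $\sigma O+u$.
5. **Compute the hints.** Consider the Boolean circuit that maps $(Y_1,Y_2)$ to the first hint for $(Y_1,Y_2)$ and the second hint for $(Y_1,\sigma Y_2)$. Garble it by Yao's method, hardwiring $\sigma$ and the secrets of Step 4.

The package consists of this garbled circuit and the public parts from Steps 3 and 4. The input labels are those of the garbled circuit.

**Evaluation:** Obtain the two hints and decode $Z$ and $\sigma Z+u$. Decode all the values (5). For each $e$ and $r$, reduce modulo $r$ the values with $x=Z_e\bmod r$. The residues are the bits of the output labels.

---

**Garbling a whole circuit.** Insert copy gates so that every wire is used at most once, either by a gate or as an output. This changes size and work by a constant factor. Give each output wire the labels $0^\kappa$ and $1^\kappa$, and give each unused wire the label $0^\kappa$ for both values. Run the gadgets independently in reverse topological order, so that the input labels of each gadget serve as output labels for its predecessors. The garbling is the list of all packages.

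## 7 ON THE NECESSITY OF THE COMMUNICATION

A data owner *speaks once* if, after an input-independent setup, she sends messages that depend only on her input, her randomness and the setup, and then remains silent. This is the case in both SIR and GIR.

**Theorem 7.1.** *Let $d\ge4$, $n\ge2$, $\ell\ge1$, $2\le s\le d/2$ and $\lambda=3nd^2$, and fix any schedule ending at $s$. Suppose $\mathsf{DO}_1$ holds $n-1$ records and speaks once, and $\mathsf{DO}_2$ holds one record. If a protocol outputs the IR model with probability at least $0.9$ on every input, then $\mathsf{DO}_1$ sends $\Omega(d\min(n,d)\,\ell)$ bits in the worst case.*

The idea is that one record can dictate which features survive, after which the model reveals a chosen entry of the other owner's data.

*Proof.* We use unscaled data. Let $h=\min(n-1,\lfloor d/4\rfloor)$ and $h'=d-h-(s-2)\ge d/4$. Let $Z$ be an $h\times h'$ matrix with independent entries, uniform over the $\Sigma=2\cdot10^\ell+1$ admissible values. Give $\mathsf{DO}_1$ the rows of $(I_h\mid Z\mid0)$, padded with zero rows, and set all her responses to $0$.

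Fix $i\in[h]$ and $j\in[h']$. Let $S_0$ be the set of the last $s-2$ features, and let $S=\{i,h+j\}\cup S_0$. Give $\mathsf{DO}_2$ the indicator vector $x$ of $S$, with response $1$. Then $X^Ty=x$. For every $F\supseteq S$ we have $\|w_F\|_2\le\sqrt s/\lambda$, and hence
$$\|\lambda w_F-x_F\|_2=\|X_F^TX_Fw_F\|_2\le nd\sqrt s/\lambda\le1/3.$$
So the weights on $S$ are at least $2/(3\lambda)$, and all others are at most $1/(3\lambda)$ in absolute value. It follows that IR selects exactly $S$. The normal equation for feature $i$ reads
$$(\lambda+2)w_i+(Z_{ij}+1)w_{h+j}+\sum_{a\in S_0}w_a=1.$$
Since $w_{h+j}\ne0$, the output determines $Z_{ij}$.

Let $\Pi$ denote the messages of $\mathsf{DO}_1$ and $\rho$ the setup randomness. Given $(\Pi,\rho)$, we can emulate all other parties for any choice of $(i,j)$, and so recover $Z_{ij}$ with probability at least $0.9$. By Fano's inequality, $H(Z_{ij}\mid\Pi,\rho)\le1+0.1\log_2\Sigma$. Therefore
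$$H(\Pi)\ge I(Z;\Pi\mid\rho)\ge hh'(0.9\log_2\Sigma-1)=\Omega(d\min(n,d)\,\ell).\qquad\square$$

For these parameters $B=O(\ell+\log nd)$. The uploads of GIR are thus optimal up to a factor $O(1+(\log nd)/\ell)$. When $T=O(\log d)$, its total communication in this setting is optimal up to logarithmic factors and a fixed polynomial in $\kappa$.

## 8 SECURITY ANALYSIS

**Theorem 8.1 (GIR security).** *Under DCR, GIR satisfies Definition 4.1.*

*Proof.* By Lemma 8.4 below, $\mathcal C_p$ outputs $w$ except with negligible probability over $p$. By Lemma 8.8, $\mathcal S_2$ obtains the output of $\mathcal C_p$. This proves correctness. Privacy for a coalition containing a server is Lemma 8.9. The view of a coalition of data owners alone is part of its joint view with $\mathcal S_1$, so it can be simulated as well. □

### 8.1 Correctness of the Circuit

Let $\Gamma$ be a positive semidefinite integer matrix, and write it as the Gram matrix of real vectors $a_1,\dots,a_k$. Let $J$ be the set of $j$ for which $a_j\notin\mathrm{span}(a_1,\dots,a_{j-1})$. Let $\Delta_j$ be the principal minor of $\Gamma$ on $J\cap[j]$, where the empty minor is $1$. Each $\Delta_j$ is a positive integer. We call $p$ *good for* $\Gamma$ if it divides no $\Delta_j$.

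**Lemma 8.2 (Pivoted inversion).** *Over $\mathbb Q$, the non-zero pivots of $\Gamma$ are those indexed by $J$, and $\Gamma^-$ is $(\Gamma_{JJ})^{-1}$ padded with zeros. If $p$ is good for $\Gamma$, then the run over $\mathbb F_p$ is the reduction of the rational run, and it has the same set of non-zero pivots.*

*Proof.* We prove the formula for $\Gamma^-$ by induction, for all rational Gram matrices. We show at the same time that the $j$-th pivot is the squared distance of $a_j$ from the span of the earlier vectors. Dimension one is immediate.

Let $J_1$ and $J_2$ be the parts of $J$ in the two halves. The vectors indexed by $J_1$ form a basis of the span $\mathcal V$ of the first half. By induction, $U^T\Gamma_1^-U$ is the Gram matrix of the projections of the second half onto $\mathcal V$. Hence $S$ is the Gram matrix of their projections onto $\mathcal V^\perp$. Applying the induction hypothesis to $S$ gives the claim about the pivots, and shows that $S^-$ is $(S_{J_2J_2})^{-1}$ padded with zeros.

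Now $S_{J_2J_2}$ is the Schur complement of $\Gamma_{J_1J_1}$ in $\Gamma_{JJ}$. So on $J\times J$, equation (3) is the usual block formula for the inverse. Elsewhere it vanishes, because $\Gamma_1^-$ and $S^-$ are supported on $J_1\times J_1$ and $J_2\times J_2$, and the rows of $K$ outside $J_1$ are zero.

For $j\in J$, the squared distance equals $\Delta_j/\Delta_{j-1}$. If $p$ is good, this is a unit in the ring of rationals with denominator prime to $p$. The procedure divides only by non-zero pivots. The rational run therefore stays in this ring, and every zero test has the same outcome modulo $p$. □

**Lemma 8.3 (One ridge model).** *If $p$ is good for $\Gamma=G^3$, then Figure 2 outputs $HG^+c$.*

*Proof.* Padding with zeros does not change $HG^+c$. Since $k\le2^B$, we have $|\Gamma|,|M|,|v|,|HG|\le\mu$.

*Removing dependencies.* By Lemma 8.2, $E$ marks $J$. Hence $\det M=\Delta_k$ is prime to $p$, and $\Gamma^-+I-E$ is the inverse of $M$ modulo $p$. The matrices $G$ and $\Gamma$ have the same column space, and the columns of $\Gamma$ indexed by $J$ span it. So some $z^*$ supported on $J$ satisfies $\Gamma z^*=Gc$. It follows that $Mz^*=v$, and that
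$$Gz^*=(G^+)^2G^3z^*=(G^+)^2Gc=G^+c.$$
The desired output is therefore $HGM^{-1}v$.

*Lifting.* Each iteration of Step 2 squares $I-MC$ modulo $q$, so at its end $MC\equiv I\pmod q$. The divisions in Step 3 are thus exact. We claim that $|R_j|\le2k\mu$ for all $j$. This holds for $j=0$, and inductively
$$|R_{j+1}|\le\frac{k(2k\mu)^2}{q}+k\mu\le1+k\mu\le2k\mu.$$

For the analysis only, define $L_0=0$ and $L_{j+1}=L_j(I+q^{e_j}R_j)+q^{2e_j}D_j$. Then $ML_j=I-q^{e_j}R_j$. Indeed, this holds for $j=0$, and since $e_{j+1}=2e_j+1$,
$$ML_{j+1}=I-q^{2e_j}(R_j^2-MD_j)=I-q^{e_{j+1}}R_{j+1}.$$
In particular, $L_t\equiv M^{-1}\pmod Q$. By the definition of $v_j$,
$$L_{j+1}v_{j+1}\equiv L_jv_j+q^{2e_j}D_jv_{j+1}\pmod Q.$$
Summing over $j$ gives $z\equiv L_tv\equiv M^{-1}v\pmod Q$.

*Reconstruction.* By Cramer's rule, $\det M$ and the entries of the integer vector $\det(M)M^{-1}v$ are at most $k!\,\mu^k\le(k\mu)^k$ in absolute value. Each entry of $HGM^{-1}v$ is therefore a fraction with denominator $\det M\le\Lambda$, prime to $Q$, and with numerator at most $\Lambda$ in absolute value. Since $k\ge2$, we have $Q\ge q^{k+1}>2\Lambda^2$. So Fact 3.2 applies. □

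**Lemma 8.4 (Correctness of the circuit).** *For every input, with all but negligible probability over $p$, the circuit $\mathcal C_p$ outputs $w$ on every sharing of that input.*

*Proof.* Consider the ideal run, in which every call to Figure 2 returns the exact model. Its $T+1$ matrices $\Gamma$ depend only on the input. For each of them $\prod_j\Delta_j\le(k\mu)^{k^2}\le2^{6Bk^2}$, so at most $6Bk^2$ primes are not good. In total, $O(Bd^3)$ primes are excluded, out of $\Omega(2^\kappa/\kappa)$. For any other prime, Lemma 8.3 and induction on the stages show that $\mathcal C_p$ follows the ideal run, which is IR. □

### 8.2 Security of the Garbling

The next two lemmas hold for all fixed arguments within the stated bounds. The simulators are always given the public parameters.

**Lemma 8.5 (Affine release).** *Decoding in Figure 3 is correct. Under DCR, the public part and the key for $Y$ can be simulated from $Y$ and $(Z_{il})_{(i,l)\in\Omega}$.*

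*Proof.* In (4) the powers of $g_l$ cancel, and $|Z_{il}|\le2h_22^{2\gamma}<N/2$. This proves correctness.

Equation (4) expresses every $P'_{il}$ as an efficient function of $N$, the $g_l$, the $P_{jl}$, $Y$, $\tau$ and $Z_{il}$. Since $|Y\sigma|\le2^{3\nu+\kappa}$, the entries of $u$ are masks for those of $Y\sigma$. At statistical cost $h_12^{-\kappa}$, we may therefore sample $\tau$ from the distribution of $u$, independently of $\sigma$, and define $P'$ by (4). The simulator does the same, but uses $P_{jl}=g_l^{\sigma_j}$. It remains to show that
$$\big(N,(g_l),(g_l^{\sigma_j}(1+N)^{W_{jl}})\big)\approx\big(N,(g_l),(g_l^{\sigma_j})\big).$$

We replace the columns of $W$ by zero, one at a time. For column $l$, first replace the base $g_l=\rho^N$ by $(1+N)\rho^N$ everywhere. This is undetectable by (2), since a reduction can sample $\sigma$ and the other bases itself. The column now consists of the elements
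$$(\rho^N)^{\sigma_j}(1+N)^{\sigma_j+W_{jl}}.$$
The first factors, and all the other columns, depend on $\sigma$ only modulo $\varphi(N)$. Each $\sigma_j$ is $2^{-\kappa}$-close to uniform modulo $N\varphi(N)$. Up to statistical distance $h_22^{-\kappa}$, the vector $\sigma\bmod N$ is thus uniform and independent of $\sigma\bmod\varphi(N)$. So we may replace each $W_{jl}$ in this column by $0$. Finally, we restore the base using (2). There are polynomially many columns, so the total distinguishing advantage is negligible. □

**Lemma 8.6 (Product release).** *Decoding in Figure 4 is correct. Under DCR, the public part and the hint can be simulated from $Y_1Y_2+V$.*

*Proof.* Correctness follows from
$$Y_1'Y_2'-Z_1-Z_2=(Y_1'-K_1)(Y_2'-K_2)+V.$$
Condition on $K_1,K_2,U$ and apply Lemma 8.5 to both affine releases. It then suffices to simulate $(Y_1',Y_2',Z_1,Z_2)$. We have $|Y_1'K_2|\le h2^{2\gamma+2\kappa+1}$. So, given $K_1$ and $K_2$, the matrix $Z_1$ is statistically close to a fresh matrix of masks. After this replacement, $Y_1'$ and $Y_2'$ are statistically close to fresh matrices of masks too. The remaining matrix is determined by $Z_2=Y_1'Y_2'-Z_1-(Y_1Y_2+V)$. □

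**Lemma 8.7 (Matrix gates).** *Under DCR, Figure 5 is a gadget.*

*Proof.* The product releases yield $Z$ and $Y_1(\sigma Y_2)+\sigma O+u=\sigma Z+u$. The evaluator therefore learns all the values (5). If $x\equiv Z_e\pmod r$, such a value is congruent to $\beta$ modulo $r$. These bits form the labels for
$$(Z_e-O_e)\bmod r=(Y_1Y_2)_e\bmod r,$$
which are the active ones.

For the simulation, fix $Y_1$, $Y_2$ and all output labels. We use the following hybrids.

$\mathcal H_0$: The real package and active input labels.

$\mathcal H_1$: The garbled circuit and its active labels are simulated from the two hints. This is indistinguishable from $\mathcal H_0$ by the security of Yao's garbling, conditioned on all randomness of Steps 1–4.

$\mathcal H_2$: The public parts and hints of the product releases are simulated from $Z$ and $\sigma Z+u$. Conditioned on the randomness of Steps 1–3, their arguments and offsets are fixed and their own randomness is fresh. So Lemma 8.6 gives $\mathcal H_1\approx\mathcal H_2$. Now $\sigma$ and $u$ enter only through the public part of Step 3 and its key.

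$\mathcal H_3$: That public part and its key are simulated from $Z$ and the values (5). Conditioned on the randomness of Steps 1–2, Lemma 8.5 gives $\mathcal H_2\approx\mathcal H_3$.

$\mathcal H_4$: Each value (5) is replaced by $\theta+r\eta$, where $\theta=\beta$ if $x\equiv Z_e\pmod r$, and $\theta$ is uniform in $\{0,\dots,r-1\}$ otherwise. To justify this, fix $O$ and write
$$(Z_e-x)\xi+\beta=\theta+r\theta',\qquad0\le\theta<r.$$
Since $r$ is prime, $\theta$ has the stated distribution. Moreover, $|\theta'|\le|Z_e-x|+1\le2^{\kappa+2}h$, so the mask $\eta$ hides $\theta'$. The pairs $(\xi,\eta)$ are independent across functions. Hence $\mathcal H_3$ and $\mathcal H_4$ are statistically close.

$\mathcal H_5$: The matrix $Z$ is replaced by a fresh matrix of masks for $h$. In $\mathcal H_4$, only the bits of the active output labels are used, and these do not depend on $O$. Thus $O$ enters only through $Z=Y_1Y_2+O$, and the two hybrids are statistically close.

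The last hybrid can be sampled from the active output labels alone. □

**Lemma 8.8 (Garbling matrix circuits).** *Under DCR, the garbling of a matrix circuit and its active input labels yield the circuit's output, and they can be simulated from the circuit and that output.*

*Proof.* Evaluating the packages in topological order gives the active label of every wire. The labels of the output wires reveal their values.

Number the gates $1,\dots,L$ in topological order. In hybrid $j$, first garble gates $L,\dots,j+1$ honestly, and select their active input labels using the true wire values. Then simulate gates $j,\dots,1$, in that order, each from its active output labels. These labels have been produced by later gates, or belong to output or unused wires.

To compare hybrids $j-1$ and $j$, fix the randomness of the gates after $j$. This fixes both labels of every output wire of gate $j$. Both hybrids are then the same efficient randomized function of the package and active input labels of gate $j$. These are real in one hybrid and simulated in the other, so the hybrids are indistinguishable by Definition 3.3. Hybrid $0$ is the real distribution, and hybrid $L$ uses only the circuit and its output. □

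### 8.3 Privacy of the Protocol

**Lemma 8.9 (Privacy when a server is corrupted).** *Under DCR, the joint view of one server and any set of data owners can be simulated from their inputs, the public parameters and $w$.*

*Proof.* The simulator runs the corrupted parties honestly. It replaces the honest owners' messages to the corrupted server by uniform values, which is exactly their real distribution.

Suppose $\mathcal S_1$ is corrupted. The remaining incoming messages are the OT requests and the broadcast. By Lemmas 8.4 and 8.8, replacing the broadcast by $w$ changes the view negligibly. The requests can then be replaced by requests for the bit $0$, by the receiver's privacy in OT.

Suppose $\mathcal S_2$ is corrupted. The simulator samples $p$. It simulates the garbling and all active input labels from $\mathcal C_p$ and $w$, and then simulates the OT replies from those labels. To compare this with the real view, fix all shares and a prime $p$ for which $\mathcal C_p$ outputs $w$. By Lemma 8.4, the other primes have negligible probability. First replace the OT replies by simulated ones. The view then contains no inactive labels, and Lemma 8.8 completes the argument. □

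## 9 COMPLEXITY ANALYSIS

**Corollary 9.1.** *GIR has the complexity stated in Theorem 5.1.*

We first bound the size and work of the circuit, and then the cost of garbling it.

**Lemma 9.2 (Integer products).** *Let $A$ be an $h\times h$ matrix of $\gamma$-bit integers. Matrix circuits of size $\widetilde O(h^2\gamma)$ and work $\widetilde O(h^\omega\gamma)$ can multiply $A$ by (a) another such matrix, or (b) a vector of $O(h\gamma)$-bit integers.*

*Proof.* For (a), take the shortest initial segment of the primes with product above $h2^{2\gamma+1}$. It has $O(\gamma+\log h)$ members, each of $O(\log(2\gamma+\log h))$ bits. Reduce all entries modulo these primes, at cost $\widetilde O(\gamma)$ per entry by Fact 3.2. For each prime, split both residue matrices into their bit planes, and multiply every pair of planes with a matrix gate. A product of two planes has entries in $[0,h]$, so it can be recovered from the gate's outputs. Combining the planes gives the product modulo that prime. Chinese remaindering then gives the integer product.

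For (b), cut each entry of the vector into $h$ consecutive pieces of $O(\gamma)$ bits, each carrying the sign of the entry. Apply (a) to the resulting $h\times h$ matrix. Recombine each row by a balanced tree of shifts and additions, at cost $\widetilde O(h\gamma)$ per row. □

**Lemma 9.3 (The circuit).** *$\mathcal C_p$ has size $\widetilde O(\Phi B)$ and work $\widetilde O(\Phi_\omega B)$.*

*Proof.* Consider stage $i$, where $k\le2k_i$. Call a number *short* if it has $O(B+\kappa)$ bits, and *long* if it has $O(k(B+\kappa))$ bits. By the bounds in Lemma 8.3, all matrices in Figure 2 have short entries. All vector entries, numerators and denominators are at most long.

Forming $G$ and multiplying by $H$ take $O(d_i/k_i)$ block products of dimension $k$. The same bound covers the one-time computation of $X_F^TX_F$ and $X_F^Ty$.

Pivoted inversion makes two recursive calls and $O(1)$ block products modulo $p$. By Lemma 9.2, its size and work satisfy
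$$\mathrm{size}(k)=2\,\mathrm{size}(k/2)+\widetilde O(k^2),\qquad \mathrm{work}(k)=2\,\mathrm{work}(k/2)+\widetilde O(k^\omega).$$
They are therefore $\widetilde O(k^2)$ and $\widetilde O(k^\omega)$.

The rest of Figure 2 uses $O(\log k+\log B)$ products covered by Lemma 9.2. It also uses $\widetilde O(k^2)$ operations on short numbers and $\widetilde O(d_i)$ operations on long numbers, including the reconstructions. Sorting compares and exchanges $\widetilde O(d_i)$ records of $\widetilde O(kB)$ bits each.

By Fact 3.2, the stage has size $\widetilde O(d_ik_iB)$ and work $\widetilde O(d_ik_i^{\omega-1}B)$. Adding the input shares costs $O(d_0k_0B)$. Summing over the stages proves the lemma. □

**Lemma 9.4 (The garbling).** *A matrix circuit of size $L$ and work $L'$ has a garbling of $\widetilde O(L)$ bits, which can be generated and evaluated in time $\widetilde O(L')$.*

*Proof.* It suffices to consider one matrix gate of dimension $h$. The calls among Figures 3–5 are nested to constant depth, so all integers and moduli in them have $O(\kappa+\log h)$ bits.

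The number of functions (5) is
$$h^2\sum_{r\in\mathcal P_h}r\kappa\lceil\log_2r\rceil=\widetilde O(h^2).$$
Since $h_2=1$ in Step 3, each function costs $O(1)$ group elements and exponentiations. Each product release publishes $O(h^2)$ group elements. The circuit of Step 5 performs only entrywise operations and matrix-vector products, so it has $\widetilde O(h^2)$ gates. This proves the length bound.

The only operations that take more than $\widetilde O(h^2)$ time are $O(1)$ matrix products. These are the integer products $K_1K_2$ and $Y_1'Y_2'$, and the products $\prod_jP_{jl}^{Y_{ij}}$ in (4). The latter multiply an integer matrix by a matrix over the abelian group $\mathbb Z_{N^2}^*$.

Clear denominators in the bilinear algorithm that defines $\omega$. This gives an identity with integer coefficients that computes a constant $\delta_0$ times the product. Such an identity remains valid when the second factor has entries in any abelian group. Applied recursively, it computes $\delta$ times the product, where $\delta=\delta_0^{O(\log h)}$. It uses $O(h^\omega)$ additions and multiplications by integers of $O(\kappa+\log h)$ bits; in $\mathbb Z_{N^2}^*$ these are multiplications and exponentiations.

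Over the integers, we divide the result by $\delta$. In (4), we raise the other factors to the power $\delta$ and obtain $\delta Z_{il}\bmod N$. For large $\kappa$ the prime factors of $N$ exceed $\delta_0$, so $\delta$ is invertible modulo $N$. The total time is $\widetilde O(h^\omega)$. □

*Proof of Corollary 9.1.* The number of messages and the bounds on the uploads follow from Figure 1. After merging, each server holds $O(d_0k_0B)$ bits, so the OTs and input labels cost $\widetilde O(d_0k_0B)$. The circuit can be constructed in time quasi-linear in its size. By Lemmas 9.3 and 9.4, its garbling has $\widetilde O(\Phi B)$ bits and takes time $\widetilde O(\Phi_\omega B)$ to generate and evaluate. □

## 10 CONCLUSIONS

Exact recursive feature elimination can be performed securely on any dataset with two messages between the servers, assuming only DCR. With logarithmically many elimination steps, the communication is nearly linear in the size of the data matrix or of its Gram matrix, whichever is smaller. The running time is, up to the hidden factors, that of a matrix product of the same dimensions.

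Three questions remain. First, we do not know whether the matrix gadget can be made competitive in practice. Second, our lower bound concerns data owners who speak once, and it does not rule out nearly quadratic communication from DCR when features are removed one at a time. Third, like SIR, our protocol assumes semi-honest parties and discloses the final model, so protection against the inversion attacks described in [2] requires separate measures.
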